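# Pruning Hard-Core Sets and Learning Lexicographic Thresholds of Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson's Harmonic Sieve uses membership queries to learn the sign of an integer combination of parities under the uniform distribution, in time polynomial in the total weight. We give an algorithm, in the same model, for a class whose total weight can be exponential. A *lexicographic threshold* is a list of integer combinations of parities, each of weight at most $W$; its value is the sign of the first entry that does not vanish. We learn these functions in time $\mathrm{poly}(n,W,1/\epsilon)$, whatever the length of the list. In particular, decision lists whose tests are systems of $O(\log n)$ linear equations over $\mathbb F_2$ are learnable in polynomial time. The weak learning guarantee behind the Sieve is false for this class, even on very smooth distributions. Our booster therefore *prunes* its sets of hard inputs, using linear algebra modulo a power of two. The same idea extends the decision list compression theorem of Lovett, Wu and Zhang from conjunctions to affine subspaces.

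**Keywords:** boosting, hard-core sets, membership queries, thresholds of parities, decision lists

## 1. Introduction

### 1.1. Smooth Boosting and Large Weights

This paper asks what a boosting algorithm can do when the target function has a hard-core set against its weak learner.

Klivans and Servedio (2003) showed that boosting and the hard-core set construction of Impagliazzo (1995) are closely linked. The central parameter is *smoothness*, which bounds the weight that the booster puts on any one input. If every smooth distribution admits a good weak hypothesis, then the target can be learned. A smooth distribution with no such hypothesis is hard-core, and the guarantee is lost.

Their application was the Harmonic Sieve (Jackson, 1997), whose weak hypotheses are parities. The Sieve learns the class TOP of functions $\mathrm{sign}(\sum_a c_a\chi_a)$ with integer coefficients of polynomial total weight. This class contains the polynomial-size DNF formulae. The bound on the weight is what guarantees a correlated parity.

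A basic use of larger weights is to express priority: one rule is consulted only if all earlier rules are silent. Decision lists (Rivest, 1987) are the standard example. One might try to learn the first rule, discard the inputs it decides, and continue. But a rule is learned only approximately, and its leftover inputs act as noise for the next rule, which then leaves more behind. The leftover can grow by a polynomial factor at each step.

We show how to stop this growth. Between stages our booster deletes a small part of its current set of hard inputs. The deletion uses no labels and no knowledge of the rules. Nevertheless, up to a polynomial factor, it *squares* the measure of the leftover.

### 1.2. Our Results

Let $p_1,\dots,p_L$ be integer combinations of parities, each of total weight at most $W$, with no common zero. They define the function
$$f(x)=\mathrm{sign}\,p_i(x),\qquad i=\min\{i' : p_{i'}(x)\ne0\}.$$
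We write $\mathrm{LEX}(W)$ for the class of such functions, with no bound on $L$. The case $L=1$ is TOP.

Our main result (Theorem 17) is that $\mathrm{LEX}(W)$ is learnable with membership queries under the uniform distribution in time $\mathrm{poly}(n,W,1/\epsilon)$. Consequently, decision lists in which each test is a system of at most $k$ linear equations over $\mathbb F_2$ are learnable in this model in time $2^{O(k)}\mathrm{poly}(n,1/\epsilon)$. Table I compares this with the best bounds known to us.

*Table I. Learning under the uniform distribution with membership queries.*

| Class | Reference | Time |
|---|---|---|
| Thresholds of parities, total weight $W$ | Jackson (1997); Klivans and Servedio (2003) | $\mathrm{poly}(n,W,1/\epsilon)$ |
| Decision lists, $k$ equations per test | follows from Helmbold et al. (1990), without queries | $n^{O(k)}\mathrm{poly}(1/\epsilon)$ |
| Decision lists, $k$ equations per test | this paper | $2^{O(k)}\mathrm{poly}(n,1/\epsilon)$ |
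| $\mathrm{LEX}(W)$, any length | this paper | $\mathrm{poly}(n,W,1/\epsilon)$ |

Three structural results accompany the algorithm.

First, smoothness does not suffice. For every constant $c$ and arbitrarily large $W$, some function in $\mathrm{LEX}(W)$ has a $\mathrm{polylog}(W)$-smooth distribution on which all parities have correlation at most $W^{-c}$ with it (Theorem 4).

Second, hard-core sets for this class are fragile. From any set one can delete measure at most $\eta$ so that, on what remains (if anything), *every* function in $\mathrm{LEX}(W)$ has correlation $\mathrm{poly}(\eta/W)$ with some parity (Corollary 13).

Third, every decision list with $k$ linear equations per test is $\epsilon$-approximated by a sublist with $(2+\frac1k\log\frac1\epsilon)^{O(k)}$ rules (Corollary 12).

We do not learn thresholds of parities with completely arbitrary weights. Section 5.4 explains what is missing.

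### 1.3. Related Work

Feldman (2007; 2012) gave faster and simpler successors to the Sieve. The latter paper treats thresholds of terms of polynomial total weight. Gheorghiu (2027) learns DNF agnostically in polynomial time at inverse-polylogarithmic error. That work relies on simplification under random restrictions of the variables, which long parities do not undergo. DNFs of parities were studied by Cohen and Shinkar (2016). Blanc et al. (2024) and Kumar (2025) proved lower bounds on the overhead of smooth boosting and of the hard-core theorem.

Several of our ingredients come from earlier work.

- The fitting procedure of Section 3 is a weighted form of those of Trevisan et al. (2009) and Feldman (2012).
- Peeling a decision list by taking closures goes back to Helmbold et al. (1990). Applied to zero sets of degree-$k$ polynomials in all $n$ variables, it gives the second row of Table I, under any distribution. We take closures on random subspaces of logarithmic dimension instead.
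- Lovett et al. (2021) proved the compression bound for lists of conjunctions, by counting the rules that remain useful after a random restriction. We follow this plan, with an algebraic count in place of their encoding and hypercontractivity arguments.
- That parities have low degree modulo powers of two is familiar from the theory of nonclassical polynomials (Tao and Ziegler, 2012).
- Theorem 4 adapts an argument of Beigel (1994) to inputs of small Hamming weight. It then passes from degree to parities in the spirit of Krause and Pudlák (1997).

### 1.4. Organization

Section 2 defines the class and constructs the hard-core distributions. Section 3 describes the Fourier subroutine. Section 4 develops pruning and its structural consequences. Section 5 gives the learning algorithm.

## 2. Lexicographic Thresholds Overview

### 2.1. Definitions

We identify $\{0,1\}^n$ with $\mathbb F_2^n$. We write $\chi_a(x)=(-1)^{a\cdot x}$ and $\mu(S)=|S|/2^n$. Expectations are uniform unless stated otherwise, and logarithms are to base two. Throughout, $W$ is a positive integer.

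**Definition 1.** A *parity polynomial* is a function $p=\sum_a c_a\chi_a$ with integer coefficients. Its *weight* is $\sum_a|c_a|$, and its *support* is $\mathrm{supp}(p)=\{x:p(x)\neq0\}$.

If $p$ has weight at most $W$, then $1\le|p|\le W$ on its support, and $p^2$ has weight at most $W^2$.

**Definition 2.** A *list of weight $W$ and length $L$* is a sequence $p_1,\dots,p_L$ of parity polynomials of weight at most $W$ with no common zero. It computes the function whose value at $x$ is the sign of the first nonzero $p_i(x)$. The class $\mathrm{LEX}(W)$ consists of the functions computed by lists of weight $W$.

Such a function equals $\mathrm{sign}\sum_i (W+1)^{L-i}p_i$, so it is a threshold of parities.

Consider the rule "if $a_1\cdot x=b_1,\dots,a_k\cdot x=b_k$, then output $\sigma$", where $\sigma=\pm1$. It corresponds to the polynomial
$$\sigma\prod_{i=1}^k\bigl(1+(-1)^{b_i}\chi_{a_i}\bigr),$$
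so decision lists of such rules lie in $\mathrm{LEX}(2^k)$. Rules may also output TOP functions. If $r$ has no zeros, the rule "if $q(x)\ne0$, then output $\mathrm{sign}\,r(x)$" corresponds to $q^2r$.

**Definition 3.** A distribution $\mathcal D$ on $\{0,1\}^n$ is *$\kappa$-smooth* if $\mathcal D(x)\le\kappa2^{-n}$ for all $x$.

### 2.2. Existence of Hard-Core Distributions

The next theorem shows that the usual analysis of the Sieve cannot extend to $\mathrm{LEX}(W)$. The later sections do not depend on it.

**Theorem 4.** Fix an integer $d\ge1$. Let $w$ be sufficiently large and let $W=4^w$. There are a function $f\in\mathrm{LEX}(W)$ on $O_d(w^2)$ variables and a $w^{O_d(1)}$-smooth distribution $\mathcal D$ such that $|\mathbf E_{\mathcal D}[f\chi_a]|\le W^{-d/4}$ for all $a$.

We use Markov's inequality for polynomials: a real polynomial $b$ of degree at most $d$ satisfies $\max_{[0,1]}|b'|\le2d^2\max_{[0,1]}|b|$.

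For an integer $J\ge1$, put $m=16d^2$, $t=8md^2+m$ and $N=2mJ$. Divide the variables $y_1,\dots,y_N$ into $J$ consecutive *levels*. Each level consists of a positive block and a negative block of $m$ variables each. Let $g(y)$ be the sign of the block containing the last 1 in $y$, and let $g(0)=1$. We write $|y|$ for Hamming weight.

**Lemma 5.** Let $P$ be a real multilinear polynomial of degree at most $d$ with $g(y)P(y)>0$ whenever $|y|\le t$. Then $\max_{y\in\{0,1\}^N}|P(y)|\ge2^JP(0)$.

**Proof:** Let $\Psi_i$ be the maximum of $|P(y)|2^{-|y|/m}$ over $y$ supported on the first $i$ levels. Then $\Psi_0=P(0)>0$, and it suffices to prove $\Psi_{i+1}\ge2\Psi_i$. Let $y$ attain $\Psi_i$, and put $M=|P(y)|>0$.

We first show that $|y|\le8md^2$. Delete each 1 of $y$ independently with probability $z$, and let $b(z)$ be the expected value of $P$. Then $b$ has degree at most $d$ and $|b(0)|=M$. By the maximality of $y$, for $z\in[0,1]$,
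$$|b(z)|\le M\bigl(1-z(1-2^{-1/m})\bigr)^{|y|}\le Me^{-z|y|/(2m)}.$$
Suppose that $|y|>8md^2$. Since $|b(2m/|y|)|\le M/2$, somewhere $|b'|\ge M|y|/(4m)>2d^2M$. This contradicts Markov's inequality.

Now take the block of level $i+1$ whose sign is opposite to that of $P(y)$. Starting from $y$, set each variable of this block to 1 independently with probability $z$. Let $a(z)$ be the expected value of $P$, multiplied by $\mathrm{sign}\,P(y)$.

Every outcome has Hamming weight at most $t$, so every outcome other than $y$ contributes negatively. Hence $a(0)=M$ and $a(1/m)\le(1-1/m)^mM\le M/2$. Markov's inequality gives $\max_{[0,1]}|a|\ge mM/(4d^2)=4M$. So some outcome $y'$ has $|P(y')|\ge4M$ and $|y'|\le|y|+m$. Therefore $\Psi_{i+1}\ge2\Psi_i$. □

**Proof of Theorem 4:** Take $J=wd$, and choose $r$ with $2N\le2^r<4N$. Let $A$ be the set of pairs $(u,v)\in\mathbb F_{2^w}^2$ for which the first $r$ bits of $uv$ are zero.

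The indicator $1_A$ is the average of $(-1)^{\varphi(uv)}$ over a space of $2^r$ linear functionals $\varphi$. For $\varphi\ne0$ the bilinear form $\varphi(uv)$ is nondegenerate, so all Fourier coefficients of $(-1)^{\varphi(uv)}$ are $\pm2^{-w}$. Thus the nonconstant coefficients of $1_A$ have magnitude at most $2^{-w}$. For large $w$, the density $\rho$ of $A$ lies in $[1/(8N),1/N]$.

An input $x$ consists of $N$ such pairs. Let $y_i(x)$ indicate that the $i$-th pair lies in $A$, and let $f(x)=g(y(x))$. This is a decision list of conjunctions of $2w$ literals, so $f\in\mathrm{LEX}(W)$.

Put $Q_a(y)=\mathbf E[\chi_a(x)\mid y(x)=y]$. If $\chi_a$ involves exactly $s$ of the pairs, then $Q_a$ has degree at most $s$ and $|Q_a|\le(8N2^{-w})^s$.

Let $\beta=2^{-wd/2}=W^{-d/4}$ and $Y=\{y:|y|\le t\}$. Suppose that for every distribution $\nu$ on $Y$ there is an $a$ with $|\mathbf E_\nu[gQ_a]|\ge\beta$. By the minimax theorem, some convex combination $Q$ of the functions $\pm Q_a$ satisfies $gQ\ge\beta$ on $Y$.

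Obtain $P$ from $Q$ by dropping the parities that involve more than $d$ pairs. For large $w$ this changes each value by at most $(8N2^{-w})^d\le\beta/2$. Thus $P$ has degree at most $d$, satisfies $|P|\le1$ on the cube, and has $gP\ge\beta/2$ on $Y$. Lemma 5 gives $1\ge2^{wd}\beta/2$, which is false.

Hence some $\nu$ makes all these correlations smaller than $\beta$. Let $\mathcal D$ draw $y$ from $\nu$ and then draw $x$ uniformly subject to $y(x)=y$. Then $\mathbf E_{\mathcal D}[f\chi_a]=\mathbf E_\nu[gQ_a]$, and
$$2^n\mathcal D(x)\le\rho^{-t}(1-\rho)^{-N}\le4(8N)^t=w^{O_d(1)}.\qquad\square$$

## 3. Fourier Fitting Overview

We use one standard algorithm.

**Fact 6.** (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993) There is an algorithm which, given oracle access to $r:\{0,1\}^n\to[-1,1]$ and $\gamma,\delta>0$, runs in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a sparse vector $\tilde r$ such that $|\tilde r(a)-\mathbf E[r\chi_a]|\le\gamma$ for all $a$.

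The next procedure balances two measures against each other.

**Lemma 7.** There is an algorithm `Balance`$(A,B,\gamma)$ which, given oracle access to $A,B:\{0,1\}^n\to[0,1]$, runs in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a function $F:\{0,1\}^n\to[0,1]$ such that
$$\bigl|\mathbf E[(A(1-F)-BF)\chi_a]\bigr|\le\gamma\quad\text{for all }a.$$
The function $F$ can be evaluated in time $\mathrm{poly}(n,1/\gamma)$, without access to $A$ or $B$.

**Proof:** Start with $F=0$. Apply Fact 6 to the residual $r=A(1-F)-BF$ with accuracy $\gamma/4$. Stop if every estimate has magnitude at most $3\gamma/4$. Otherwise we obtain $a$ and $\sigma=\pm1$ with $\sigma\mathbf E[r\chi_a]\ge\gamma/2$. Add $\sigma\gamma\chi_a/4$ to $F$, clip the values to $[0,1]$, and repeat.

The potential $\mathbf E[A(1-F)^2+BF^2]$ is nonnegative and initially at most 1. Each addition lowers it by at least
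$$2\cdot\frac\gamma4\cdot\frac\gamma2-2\Bigl(\frac\gamma4\Bigr)^2=\frac{\gamma^2}8,$$
and clipping does not raise it. So there are at most $8/\gamma^2$ updates. We abort if this number is exceeded, and divide $\delta$ among the calls to Fact 6. The sequence of signed parities describes $F$. □

## 4. Pruning Hard-Core Sets

### 4.1. Parities Modulo a Power of Two

Let $j=\lfloor\log W\rfloor+1$, so that $W<2^j\le2W$. A parity polynomial of weight at most $W$ vanishes at a point if and only if it vanishes there modulo $2^j$. Over the reals, the parities span all functions. Modulo $2^j$ they generate far fewer.

**Definition 8.** Let $G_K$ be the additive group of functions $\{0,1\}^K\to\mathbb Z/2^j\mathbb Z$ generated by the parities. Let
$$\ell(K)=\sum_{i=0}^{j-1}(j-i)\binom Ki .$$

The group $G_K$ is invariant under translations of $\mathbb F_2^K$. For any parity polynomial $p$ on $\mathbb F_2^n$, any point $x$ and any matrix $V\in\mathbb F_2^{n\times K}$, the function $y\mapsto p(x+Vy)\bmod2^j$ belongs to $G_K$.

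**Lemma 9.** We have $|G_K|\le2^{\ell(K)}$. Moreover, $\ell(K)\le\lambda^j(1+1/\lambda)^K$ for every $\lambda\ge2$.

**Proof:** The parity on a set $I$ equals
$$\prod_{i\in I}(1-2y_i)=\sum_{S\subseteq I}(-2)^{|S|}\prod_{i\in S}y_i.$$
So $G_K$ lies in the group generated by the functions $2^{|S|}\prod_{i\in S}y_i$ with $|S|<j$. The generator for $S$ has order $2^{j-|S|}$, which gives the first claim. The second follows from $j-i\le\lambda^{j-i}$ and the binomial theorem. □

For $0<\eta<1$ define $K(\eta)=\lceil\frac52\log(2W/\eta)\rceil$. Taking $\lambda=2$ and using $(3/4)^{5/2}<1/2$, we see that $K=K(\eta)$ satisfies
$$\ell(K)\,2^{-K}\le\eta,\qquad 2^K\le2(2W/\eta)^{5/2}.\tag{1}$$

**Lemma 10.** Let $g_1,\dots,g_s\in G_K$ and $y^{(1)},\dots,y^{(s)}\in\{0,1\}^K$. Suppose that $g_i(y^{(i)})\ne0$ for all $i$, and that $g_i(y^{(i')})=0$ whenever $i<i'$. Then $s\le\ell(K)$.

**Proof:** Every element of the subgroup generated by $g_1,\dots,g_{i-1}$ vanishes at $y^{(i)}$, while $g_i$ does not. So each $g_i$ at least doubles the subgroup, and $2^s\le|G_K|$. □

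### 4.2. A General Compression Bound

**Theorem 11.** Let $p_1,\dots,p_L$ be parity polynomials of weight at most $W$. Let $S_i\subseteq\mathrm{supp}(p_i)$, and suppose that $p_i$ vanishes on $S_{i'}$ whenever $i<i'$. Then for every $K\ge1$,
$$\sum_{i=1}^L\min\{1,\,2^K\mu(S_i)\}\le2\ell(K).$$

**Proof:** Choose $x\in\mathbb F_2^n$ and $V\in\mathbb F_2^{n\times K}$ uniformly. The $2^K$ points $x+Vy$ are uniform and pairwise independent.

Let $X_i$ count the $y$ with $x+Vy\in S_i$, and put $m_i=2^K\mu(S_i)$. Then $\mathbf E[X_i]=m_i$ and $\mathbf E[X_i^2]\le m_i+m_i^2$. By Cauchy–Schwarz,
$$\Pr[X_i>0]\ge\frac{m_i}{1+m_i}\ge\frac12\min\{1,m_i\}.$$

Now fix $x$ and $V$. For each $i$ with $X_i>0$, choose $y^{(i)}$ with $x+Vy^{(i)}\in S_i$. These points and the functions $p_i(x+Vy)\bmod2^j$ satisfy the hypotheses of Lemma 10. So at most $\ell(K)$ of the $X_i$ are positive. Taking expectations completes the proof. □

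**Corollary 12.** Let $f$ be computed by a list of weight $W$, and let $K\ge1$. Some sublist of at most $2\ell(K)$ entries, followed by the constant 1, agrees with $f$ outside a set of measure at most $2\ell(K)2^{-K}$.

In particular, for $k\ge1$, a decision list with at most $k$ linear equations per test is $\epsilon$-approximated by a sublist of $(2+\frac1k\log\frac1\epsilon)^{O(k)}$ rules and a default value.

**Proof:** Let $S_i$ be the set of inputs on which $p_i$ is the first nonzero entry. Keep the entries with $\mu(S_i)\ge2^{-K}$. By Theorem 11 there are at most $2\ell(K)$ of them, and the other sets $S_i$ have total measure at most $2\ell(K)2^{-K}$. The sublist agrees with $f$ on every $S_i$ that was kept.

For the last statement take $W=2^k$ and $K=K(\epsilon/2)=O(k+\log(1/\epsilon))$. Then $\ell(K)\le(k+1)(eK/k)^k$. □

**Corollary 13.** Let $R\subseteq\{0,1\}^n$ and $0<\eta<1$, and put $\tau=\frac12(\eta/(4W))^{5/2}$. There is a set $R'\subseteq R$ with $\mu(R\setminus R')\le\eta$ such that:

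1. Every parity polynomial $p$ of weight at most $W$ either vanishes on $R'$ or has $\mu(R'\cap\mathrm{supp}(p))\ge\tau$.
2. If $R'\neq\emptyset$, then every $f\in\mathrm{LEX}(W)$ satisfies $|\mathbf E[1_{R'}f\chi_a]|\ge\tau/W$ for some $a$.

**Proof:** Let $K=K(\eta/2)$, so that $\tau\le2^{-K}$. Start with $R'=R$. As long as some $p$ violates (1) of the statement, delete $R'\cap\mathrm{supp}(p)$ from $R'$.

The deleted sets satisfy the hypotheses of Theorem 11, and each has measure below $2^{-K}$. Their total measure is therefore at most $2\ell(K)2^{-K}\le\eta$.

For the second claim, let $p$ be the first entry in the list for $f$ that does not vanish identically on $R'$. Then $fp=|p|$ on $R'$, so $\mathbf E[1_{R'}fp]\ge\tau$. Expanding $p$ into parities gives the claim. □

### 4.3. Efficient Pruning

The construction in Corollary 13 searches over all parity polynomials. We now give a local substitute that can be computed quickly.

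**Definition 14.** Let $U\subseteq\mathbb F_2^n$ and $V\in\mathbb F_2^{n\times K}$. A point $x\in U$ is *isolated* if some $g\in G_K$ satisfies
$$g(0)\ne0,\qquad g(y)=0\ \text{ for every }y\ne0\text{ with }x+Vy\in U.$$
We write $\mathrm{Prune}_V(U)$ for the set of points of $U$ that are not isolated.

The matrix $V$ need not have full rank.

**Lemma 15.** Let $U\subseteq\mathbb F_2^n$.

(a) For every $V$, we have $\mu(U\setminus\mathrm{Prune}_V(U))\le\ell(K)2^{-K}$.

(b) Let $E$ be any union of supports of parity polynomials of weight at most $W$. For uniformly random $V$,
$$\mathbf E_V\bigl[\mu(\mathrm{Prune}_V(U)\cap E)\bigr]\le2^K\mu(U\cap E)^2.$$

(c) Membership in $\mathrm{Prune}_V(U)$ can be decided with $2^K$ membership tests for $U$ and $\mathrm{poly}(n,2^K,j)$ further time.

**Proof:** (a) Fix $x$, and let $Y=\{y:x+Vy\in U\}$. Suppose that $y\in Y$ and that $x+Vy$ is isolated. By translation invariance, some element of $G_K$ is nonzero at $y$ and zero on the rest of $Y$. By Lemma 10 there are at most $\ell(K)$ such $y$. The claim follows because $x+Vy$ is uniform when $x$ and $y$ are.

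(b) Let $x\in\mathrm{Prune}_V(U)\cap E$. Among the polynomials defining $E$, choose $p$ with $p(x)\neq0$. The function $g(y)=p(x+Vy)\bmod2^j$ lies in $G_K$ and has $g(0)\ne0$. Since $x$ is not isolated, there is a $y\ne0$ with $x+Vy\in U$ and $g(y)\ne0$. Thus both $x$ and $x+Vy$ lie in $U\cap E$.

For each fixed $y\ne0$, the points $x$ and $x+Vy$ are independent and uniform when $x$ and $V$ are uniform. A union bound over $y$ proves the claim.

(c) Every nonzero element of $\mathbb Z/2^j\mathbb Z$ has $2^{j-1}$ as a multiple. So in Definition 14 we may require $g(0)=2^{j-1}$. Write $g$ as a combination of the $2^K$ parities. Isolation is then the solvability of at most $2^K$ linear equations modulo $2^j$ in $2^K$ unknowns. Gaussian elimination decides this, pivoting each time on an entry of least 2-adic valuation. □

## 5. Learning Lexicographic Thresholds

### 5.1. The Algorithm

The learner has membership queries to $f:\{0,1\}^n\to\{-1,1\}$. It must output a circuit $h$ with $\Pr[h\ne f]\le\epsilon$ under the uniform distribution, where $0<\epsilon<1$.

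We first suppose that it knows bounds $W$ and $L$ on the weight and length of the list. Set $\eta=\epsilon/(6L)$ and $K=K(\eta)$. Let $\theta$ be the largest power of two such that
$$\theta\le\frac{\eta^2}{3240\,L^3W^6\,2^K}.\tag{2}$$
By (1), there is an absolute constant $c_0>0$ with
$$\theta\ge c_0\bigl(\epsilon/(LW)\bigr)^9.\tag{3}$$

The algorithm is given in Figure 1. Each stage fits a hypothesis on the current set of hard inputs, covers its mistakes by an explicitly described set, and prunes the cover. In step 5, the argument $\eta$ denotes a constant function.

> **Input:** $W$, $L$, $\epsilon$ and a membership oracle for $f$
>
> 1. **set** $R_0\leftarrow\{0,1\}^n$
> 2. **for** $t=1,\dots,L$ **do** steps 3–7
> 3. (Fit) **set** $F_t\leftarrow$ `Balance`$\bigl(1_{R_{t-1}\cap f^{-1}(1)},\,1_{R_{t-1}\cap f^{-1}(-1)},\,\theta\bigr)$
> 4. **set** $h_t(x)\leftarrow1$ if $F_t(x)\ge1/2$ and $-1$ otherwise; let $N_t=\{x\in R_{t-1}:h_t(x)\ne f(x)\}$
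> 5. (Cover) **set** $C_t\leftarrow$ `Balance`$(1_{N_t},\,\eta,\,\theta)$
> 6. **set** $U_t\leftarrow\{x:C_t(x)\ge1/2\}$
> 7. (Prune) draw a fresh uniform $V_t\in\mathbb F_2^{n\times K}$ and **set** $R_t\leftarrow\mathrm{Prune}_{V_t}(U_t)$
> 8. **return** $h$, where $h(x)=h_t(x)$ for the least $t$ with $x\notin R_t$, and $h(x)=1$ if there is no such $t$

*Figure 1. The `PruneBoost` algorithm.*

### 5.2. Analysis for Lists of Bounded Length

We allow the target to differ slightly from a list. This will let us remove the bound on the length.

**Theorem 16.** Suppose that $f$ agrees with a list of weight $W$ and length at most $L$ outside a set of measure at most $\theta$. Then `PruneBoost` runs in time $\mathrm{poly}(n,W,L,1/\epsilon)$. With probability at least $4/5$ it outputs a circuit $h$ with $\Pr[h\ne f]\le\epsilon$.

**Proof:** By Lemma 7, the functions $F_t$ and $C_t$ are evaluated without any oracle. By Lemma 15(c), membership in $R_t$ is decided from $C_t$ and $V_t$ alone. So evaluation costs do not compound from stage to stage. Each oracle call in stage $t$ needs at most one query to $f$, one test for $R_{t-1}$ and one evaluation of $F_t$. By (1) and (3), the running time and the size of $h$ are polynomial.

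Give each call to `Balance` failure probability $1/(20L)$. Pad the list with constants to $p_1,\dots,p_L$, and let $Z$ be the set on which it differs from $f$. Put $E_t=\bigcup_{i\le t}\mathrm{supp}(p_i)$, so that $E_0=\emptyset$ and $E_L=\{0,1\}^n$. We maintain the invariant
$$\mu(R_t\cap E_t)\le\theta.\tag{4}$$
It holds for $t=0$. Assume that it holds for $t-1$ and that both calls to `Balance` in stage $t$ succeed.

*Few mistakes lie in $E_t$.* Let $r$ be the final residual of the call in step 3. It vanishes outside $R_{t-1}$. It satisfies $fr=|r|\le1$ everywhere, and $|r|\ge1/2$ on $N_t$. Since $p_t$ has weight at most $W$, we have $\mathbf E[rp_t]\le W\theta$.

Let $X=R_{t-1}\cap(E_{t-1}\cup Z)$, so that $\mu(X)\le2\theta$. At a point of $R_{t-1}\setminus X$, either $p_t=0$ or $f=\mathrm{sign}\,p_t$. Thus $rp_t=|r||p_t|$ outside $X$, while $rp_t\ge-W$ on $X$. It follows that
$$\tfrac12\,\mu\bigl((N_t\cap\mathrm{supp}(p_t))\setminus X\bigr)\le W\theta+W\mu(X)\le3W\theta.$$
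Every other point of $N_t\cap E_t$ lies in $X$. Hence
$$\mu(N_t\cap E_t)\le6W\theta+2\theta\le8W\theta.\tag{5}$$

*Little of the cover lies in $E_t$.* The final residual in step 5 is $r'=1_{N_t}(1-C_t)-\eta C_t$. For $i\le t$ we have $\mathbf E[r'p_i^2]\ge-W^2\theta$. Together with (5) this gives
$$\eta\,\mathbf E[C_tp_i^2]\le\mathbf E[1_{N_t}p_i^2]+W^2\theta\le9W^3\theta.$$
On $U_t\cap\mathrm{supp}(p_i)$ we have $C_tp_i^2\ge1/2$. Summing over $i\le t$,
$$\mu(U_t\cap E_t)\le18LW^3\theta/\eta.$$

*Pruning restores the invariant.* The matrix $V_t$ is independent of $U_t$. By Lemma 15(b) and (2),
$$\mathbf E_{V_t}\bigl[\mu(R_t\cap E_t)\bigr]\le2^K\Bigl(\frac{18LW^3\theta}{\eta}\Bigr)^2\le\frac\theta{10L}.$$
So (4) fails at stage $t$ with probability at most $1/(10L)$. Summing over the stages, with probability at least $4/5$ all calls succeed and (4) holds throughout. In that case $\mu(R_L)\le\theta$.

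*The error is small.* Suppose that $h(x)\ne f(x)$. Then either $x\in R_L$, or $x\in N_t\setminus R_t$ for the least $t$ with $x\notin R_t$.

The guarantee of step 5 for the empty parity gives $\mathbf E[1_{N_t}(1-C_t)]\le\eta+\theta\le2\eta$. Hence $\mu(N_t\setminus U_t)\le4\eta$. Lemma 15(a) and (1) give $\mu(U_t\setminus R_t)\le\eta$. The total error is at most
$$5L\eta+\theta\le6L\eta=\epsilon.\qquad\square$$

### 5.3. Lists of Arbitrary Length

**Theorem 17.** There is a membership query algorithm which, given $W,\epsilon,\delta$, learns every $f\in\mathrm{LEX}(W)$ under the uniform distribution to error $\epsilon$, with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,W,1/\epsilon,\log(1/\delta))$.

**Proof:** For an integer $K'$ to be chosen, let $L=2\ell(K')+1$. By Corollary 12, $f$ agrees with a list of weight $W$ and length at most $L$ outside a set of measure at most $L2^{-K'}$. By (3), Theorem 16 applies as soon as
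$$2^{K'}\ge c_0^{-1}L^{10}(W/\epsilon)^9.\tag{6}$$

Apply Lemma 9 with $\lambda=32$. Since $33/32<2^{1/20}$, we get $L\le3(2W)^52^{K'/20}$. So (6) follows from
$$2^{K'/2}\ge c_0^{-1}3^{10}(2W)^{50}(W/\epsilon)^9.$$
This holds for some $K'=O(\log(2W/\epsilon))$, and then $L=\mathrm{poly}(W/\epsilon)$. The learner needs only this number $L$, and never has to find the sublist.

To obtain confidence $1-\delta$, run this procedure $O(\log(2/\delta))$ times with accuracy $\epsilon/2$. Estimate the error of each hypothesis to within $\epsilon/4$ on fresh uniform points, and return the best one. □

**Corollary 18.** Decision lists of any length, in which each test is a system of at most $k$ linear equations over $\mathbb F_2$, are learnable with membership queries under the uniform distribution in time $2^{O(k)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

**Proof:** These functions lie in $\mathrm{LEX}(2^k)$. □

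### 5.4. Extensions and Limits

Since the length is unrestricted, each test in Corollary 18 may be a disjunction of any number of systems of $k$ equations. Theorem 17 also covers lists of rules "if $q(x)\neq0$, then output $\mathrm{sign}\,r(x)$", in time polynomial in the largest weight of any $q$ or $r$.

Two problems remain open.

The first is to learn lists of $s$ affine subspaces of unrestricted codimension in time $\mathrm{poly}(n,s,1/\epsilon)$. Discarding the tests of codimension above $k$ changes the function on measure up to $s2^{-k}$. This is more than Theorem 16 tolerates when $W=2^k$.

The second is to learn thresholds of $s$ parities with arbitrary weights. In a lexicographic threshold, a lower-order entry matters only where all higher-order entries vanish exactly. With arbitrary weights, the higher-order part may be small without being zero. Lemma 15 relies on exact vanishing and does not apply to that situation.
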